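# The Simultaneous Efficiency of the Mahalanobis Depth-Based Theil-Sen Estimators: A Sharp Threshold at p − 2 Error Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how efficient the Mahalanobis depth-based Theil-Sen estimators can be made by choosing their scale matrices as functions of the covariates. The estimators combine exact fits through $p$ observations in a linear model with $p$ parameters. The error densities are symmetric, with finite Fisher information and a finite moment of some positive order. Suppose the covariates are i.i.d. with finite second moments and a known positive continuous density on $\mathbb R^p$. We show that for any $p-2$ error densities, a single choice of scale matrices gives bounded influence and comes arbitrarily close to the Cramér-Rao bound at all of them. Thus three parameters suffice for any one density, including the Cauchy, although the loss is convex. In a model with an intercept, the same holds for the slopes. For the whole parameter vector the number $p-2$ cannot be increased: we construct $p-1$ densities at which the smallest efficiency is bounded away from one, uniformly over the scale matrices and the covariate distribution.

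*AMS subject classification:* primary 62G20; secondary 62J05, 62G35.

*Key words:* Cramér-Rao bound, convex loss, influence function, Mahalanobis distance, Mellin transform.

## 1 Introduction

The estimator of Theil (1950) and Sen (1968) is the median of the slopes through pairs of observations. Zhou and Serfling (2008) and Wang, Dang, Peng and Zhang (2009) extended it to $p$ parameters by means of the spatial median. Li, Peng and Tan (2009) gave each subsample fit its own scale matrix, which may depend on the covariates of the subsample. We call these estimators MTSE's. For one choice of scale matrices and normal errors, they reported an efficiency of at least $0.849$ at $p=3$, tending to one as $p\to\infty$. Their construction leaves open what other choices can achieve.

Some related facts are known. In simple regression, covariate-dependent weights raise the efficiency of the Theil-Sen estimator to that of the Wilcoxon estimator (Scholz, 1978; Sievers, 1978). Closest in spirit to this article, Maritz, Wu and Staudte (1977) studied the median of $cY_i+(1-c)Y_j$ as an estimator of location and found good efficiencies even for $c>1$. Chaudhuri (1992) studied spatial medians of subsample means. Feng, Kao, Xu and Samworth (2024) showed that the best M-estimator with a convex loss of one residual is efficient only for log-concave errors, and has efficiency about $0.878$ at the Cauchy law. High efficiency over a finite list of laws was the aim of Gastwirth (1966) and Birnbaum and Laska (1967). Adaptive estimators (Stone, 1975; Bickel, 1982) reach that aim by estimating the score from the residuals. An MTSE has no such step, since its scale matrices do not see the responses.

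We show that, for a known covariate distribution with a positive continuous density, neither normality nor the limit $p\to\infty$ is needed. One MTSE can be nearly efficient at any $p-2$ prescribed regular symmetric error laws. If the laws have different shapes, its influence functions can even be prescribed separately at each of them, up to a small error. We then construct $p-1$ laws at which near efficiency is impossible. In this setting, therefore, each additional parameter allows exactly one more arbitrary error law.

Section 2 defines the estimators and gives their limit distribution. Section 3 states the results on efficiency, and Section 4 contains the proofs.

## 2 The Theil-Sen Estimators and Asymptotic Normality

**The Model.** We observe
$$y_j=x_j^\top\beta+\varepsilon_j,\qquad j=1,\dots,n,\tag{1}$$
where $\beta\in\mathbb R^p$ and $p\ge2$. The $x_j$ are i.i.d. with law $G$. The $\varepsilon_j$ are i.i.d. with density $f$ and independent of the $x_j$. Let $X$ have rows $x_1^\top,\dots,x_p^\top$, and put $\varepsilon=(\varepsilon_1,\dots,\varepsilon_p)^\top$. The following is assumed throughout.

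**Assumption 1.** *The matrix $Q=\mathbb E x_1x_1^\top$ is finite, and $X$ is almost surely nonsingular.*

Let $\mathcal F$ consist of the even, absolutely continuous densities with $\mathcal I(f)=\int f'^2/f<\infty$ and $\int|e|^\kappa f(e)\,de<\infty$ for some $\kappa>0$. Write $\ell_f=-f'/f$, with $0/0=0$. A *rescaling* of $f$ is a density $e\mapsto\sigma f(\sigma e)$ with $\sigma>0$.

**The Estimators.** A *scale function* is a measurable map $\Sigma$ from $p\times p$ matrices to positive definite matrices. We require that it be invariant under permutations of the rows, and that $W=\Sigma^{-1}$ satisfy $\mathbb E\operatorname{tr}W(X)<\infty$. The choices $\Sigma=I_p$ and $\Sigma=(X^\top X)^{-1}$ of Li, Peng and Tan are examples. We call $\Sigma$ *bounded* if its eigenvalues stay in a compact subset of $(0,\infty)$.

For a $p$-subset $J$ of the observations, let $b_J=X_J^{-1}Y_J$ be the exact fit. With $\|v\|_W=(v^\top Wv)^{1/2}$, the MTSE $\hat\beta_n$ minimizes
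$$\sum_{|J|=p}\big(\|b-b_J\|_{W(X_J)}-\|b_J\|_{W(X_J)}\big),\qquad b\in\mathbb R^p.\tag{2}$$

**The Influence Function.** Put
$$h(X,e)=\frac{W(X)X^{-1}e}{\|X^{-1}e\|_{W(X)}},\qquad e\in\mathbb R^p,$$
so that $\|h\|^2\le\operatorname{tr}W$. Let $u$ be an even, absolutely continuous function with $u,u'\in L^1(\mathbb R)$, possibly changing sign. Define
$$\begin{aligned}\psi_u(x,e_1)&=p\,\mathbb E\Big[\int h(X,e)\prod_{i=2}^pu(e_i)\,de_i\ \Big|\ x_1=x\Big],\\ D_u&=-\mathbb E\int\psi_u(x_1,e_1)\,x_1^\top u'(e_1)\,de_1.\end{aligned}\tag{3}$$

**Proposition 1.** *For every scale function and every $f\in\mathcal F$, the matrix $D_f$ is symmetric and positive definite. With $\xi_f=D_f^{-1}\psi_f$,*
$$\hat\beta_n=\beta+n^{-1}\sum_{j=1}^n\xi_f(x_j,\varepsilon_j)+o_p(n^{-1/2}).$$
*Hence $n^{1/2}(\hat\beta_n-\beta)\Longrightarrow\mathcal N(0,C_f)$, where $C_f=\mathbb E_f\,\xi_f\xi_f^\top$. If $\Sigma$ is bounded, so is $\xi_f$.*

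## 3 Efficiency and Its Limits

Call $\phi\in L^2(G\otimes f;\mathbb R^p)$ *admissible at $f$* if $\phi(x,e)$ is odd in $e$ and
$$\mathbb E_f\big[\phi(x_1,\varepsilon_1)\,\ell_f(\varepsilon_1)\,x_1^\top\big]=I_p.$$
This is the usual condition on the influence function of a regular estimator. Both $\xi_f$ and the efficient influence function $\phi_f^*(x,e)=Q^{-1}x\,\ell_f(e)/\mathcal I(f)$ are admissible. Therefore
$$C_f=\{\mathcal I(f)Q\}^{-1}+\mathbb E_f(\xi_f-\phi^*_f)(\xi_f-\phi_f^*)^\top.\tag{4}$$
We measure efficiency against the Cramér-Rao bound in the worst direction:
$$\operatorname{eff}(\Sigma,f)=\min_{c\ne0}\frac{c^\top\{\mathcal I(f)Q\}^{-1}c}{c^\top C_f\,c}.\tag{5}$$
The MTSE is scale equivariant, so rescaling $f$ does not change (5).

**Assumption 2.** *$G$ has a positive continuous density on $\mathbb R^p$.*

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $1\le N\le p-2$. Let $f_1,\dots,f_N\in\mathcal F$, none a rescaling of another, and let $\phi_l$ be admissible at $f_l$. Then for every $\delta>0$ there is a bounded scale function such that*
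$$\mathbb E_{f_l}\|\xi_{f_l}-\phi_l\|^2<\delta,\qquad l=1,\dots,N.$$
*Consequently, for arbitrary $f_1,\dots,f_{p-2}\in\mathcal F$,*
$$\sup_{\Sigma\text{ bounded}}\ \min_{l\le p-2}\operatorname{eff}(\Sigma,f_l)=1.$$

For example, when $p=6$ a single MTSE with bounded influence has efficiency above $0.999$ at the normal, logistic, Laplace and Cauchy laws of every scale. The slopes behave in the same way when there is an intercept.

**Theorem 2.** *Replace Assumption 2 by the condition that $x_1=(1,w_1^\top)^\top$, where $w_1$ has a positive continuous density on $\mathbb R^{p-1}$. Then Theorem 1 holds for the last $p-1$ coordinates of $\xi_{f_l}-\phi_l$, with the minimum in (5) restricted to $c_1=0$.*

The next theorem shows that Theorem 1 is sharp.

**Theorem 3.** *For every $p\ge2$ there are $f_1,\dots,f_{p-1}\in\mathcal F$ and $\delta_p>0$ such that*
$$\min_{l\le p-1}\operatorname{eff}(\Sigma,f_l)\le1-\delta_p$$
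*for every $G$ satisfying Assumption 1 and every scale function $\Sigma$.*

The densities in Theorem 3 are specially constructed. With one more density, the failure already occurs among the contaminated normal laws.

**Proposition 2.** *Suppose Assumption 1 holds. Let $\tau>1$ and $0=\theta_0<\dots<\theta_{p-1}<1$, and let $f_l$ be the density of $(1-\theta_l)\mathcal N(0,1)+\theta_l\mathcal N(0,\tau^2)$. Then $\sup_\Sigma\min_l\operatorname{eff}(\Sigma,f_l)<1$.*

**Remark 1.** Theorems 1 and 2 are existence results, proved by duality. The scale function depends on $G$, on the targets and on $\delta$. The resulting estimator is regression and scale equivariant, but we do not claim affine equivariance. Theorem 3 concerns the whole vector $\beta$, so we do not claim that Theorem 2 is sharp.

## 4 Proofs

We begin with three identities. Write $\hat u(t)=\int u(e)\cos(te)\,de$ and $\tilde v(t)=\int v(e)\sin(te)\,de$. Let $u$ be as in (3), let $v$ be odd and integrable, and let $a\in\mathbb R^p$ have nonzero entries. The boundedly convergent integral $\operatorname{sgn}r=\frac2\pi\int_0^\infty t^{-1}\sin(tr)\,dt$ gives
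$$\int\operatorname{sgn}(a^\top e)\,v(e_j)\prod_{i\ne j}u(e_i)\,de=\frac2\pi\int_0^\infty\tilde v(a_jt)\prod_{i\ne j}\hat u(a_it)\,\frac{dt}t.\tag{6}$$
For $v=-u'$ we have $\tilde v(t)=t\hat u(t)$, so (6) equals
$$a_jq_u(a),\qquad\text{where }q_u(a)=\frac2\pi\int_0^\infty\prod_{i=1}^p\hat u(a_it)\,dt.\tag{7}$$
Since $|\hat u(t)|\le C/(1+|t|)$, the function $q_u$ is continuous wherever at least two entries of $a$ are nonzero.

Given $X$, let $z\sim\mathcal N(0,W(X))$ and $a=X^{-\top}z$, so that $z=\sum_ja_jx_j$. Then
$$h(X,e)=\sqrt{\pi/2}\ \mathbb E[z\operatorname{sgn}(a^\top e)\mid X].$$
By permutation invariance, the factor $p$ in $D_u$ can be replaced by a sum over the $p$ positions. Thus (7) yields
$$D_u=\sqrt{\pi/2}\ \mathbb E\big[q_u(a)\,zz^\top\big].\tag{8}$$

**Proof of Proposition 1.** The number $q_f(a)$ is twice the density of $a^\top\varepsilon$ at zero. It is nonnegative, and it is positive near $a=(1,1,0,\dots,0)^\top$. Given $X$, the vector $a$ has a positive density. So (8) shows that $D_f$ is symmetric and positive definite.

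The expected summand of (2) has gradient
$$-\mathbb E\int h(X,e)f^{\otimes p}(e+Xb)\,de$$
at $\beta+b$. By symmetry this vanishes at $b=0$. Since $f'\in L^1$, translation of $f^{\otimes p}$ is Lipschitz and differentiable in $L^1$. Also $\mathbb E\|X\|(\operatorname{tr}W)^{1/2}<\infty$. By dominated convergence, the Hessian at $\beta$ is $D_f$. In particular, $\beta$ is the unique minimizer.

We now use the following result of Bose (1998). Suppose a symmetric kernel is convex in the parameter, and its expectation has a unique minimizer with positive definite Hessian $D$. Suppose its subgradient is square integrable at parameters near that minimizer. Then the error of the sample minimizer is $-D^{-1}U_n+o_p(n^{-1/2})$, where $U_n$ is the U-statistic of subgradients at the population minimizer. Here that subgradient is $-h$, and the Hájek projection of $U_n$ gives the expansion. The last assertion follows from $\|h\|^2\le\operatorname{tr}W$. □

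For Lemmas 1 to 3, fix $f_1,\dots,f_N$ as in Theorem 1, and abbreviate the subscript $f_l$ to $l$. Let $\mathcal H$ be the direct sum over $l$ of the spaces of functions in $L^2(G\otimes f_l;\mathbb R^p)$ that are odd in $e$. A bounded scale function gives an element $\psi^W=(\psi_1,\dots,\psi_N)$ of $\mathcal H$. Let $\mathcal C$ be the closure of the set of these elements.

The first lemma removes a randomization, in the spirit of Dvoretzky, Wald and Wolfowitz (1951).

**Lemma 1.** *Under the assumptions of Theorem 1 or 2, $\mathcal C$ is a convex cone. For every $z\ne0$ and every measurable set $\mathcal B$ invariant under row permutations, it contains the element obtained from (3) with the kernel*
$$h(X,e)=\mathbf 1_{\mathcal B}(X)\,z\operatorname{sgn}(z^\top X^{-1}e).$$

*Proof.* Replacing $W$ by $c^2W$ multiplies $\psi^W$ by $c>0$.

Given $W_0$ and $W_1$, let $W^{(k)}$ equal $W_0$ or $W_1$ according as $\lfloor k\sum_jx_{jp}\rfloor$ is even or odd. This defines a bounded scale function. Given $(x_1,\varepsilon_1)$, the sum $\sum_jx_{jp}$ has a density. The Riemann-Lebesgue lemma for periodic functions therefore gives $\psi^{W^{(k)}}\to(\psi^{W_0}+\psi^{W_1})/2$ pointwise. The convergence is bounded, so it holds in $\mathcal H$. This proves convexity.

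For the last assertion, take $W=\mathbf 1_{\mathcal B}\,zz^\top+\eta I_p$ and let $\eta\downarrow0$. The kernels converge boundedly and almost surely. □

For $0<\operatorname{Re}s<1$, define the Mellin transform
$$\Phi_l(s)=\int_0^\infty\hat f_l(t)\,t^{s-1}dt=\Gamma(s)\cos(\pi s/2)\,\mathbb E_l|\varepsilon_1|^{-s}.$$
It is holomorphic, and positive for real $s$. Put
$$T_r(c)=\Big\{s\in(0,\infty)^r:\sum_js_j=c\Big\},\qquad\Pi_l(s)=\prod_j\Phi_l(s_j),$$
where the product runs over all coordinates of $s$.

**Lemma 2.** *If $r\ge N$, there are $\tau^1,\dots,\tau^N\in T_r(1)$ such that $\det(\Pi_l(c\tau^i))_{i,l}$ is not identically zero in $c$. Hence $\Pi_1,\dots,\Pi_N$ are linearly independent on $T_r(c)$ for all $c$ outside a discrete subset of $(0,1)$.*

*Proof.* The determinant is analytic in $c$, so it suffices to prove independence for one $c$. Fixing a coordinate shows that independence on $T_r(c)$ implies independence on $T_{r+1}(c+t)$ when $t>0$ and $c+t<1$. We may thus take $r=N$. We use induction on $N$, the case $N=1$ being clear.

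Suppose the functions are dependent on every $T_N(c)$. By the induction hypothesis and Cramer's rule,
$$\Pi_N=\sum_{l<N}\alpha_l(c)\,\Pi_l\quad\text{on }T_N(c)$$
for $c$ outside a discrete set, with analytic coefficients $\alpha_l$. Fixing the last coordinate at $t$ gives
$$\Pi_N=\sum_{l<N}\alpha_l(c+t)\frac{\Phi_l(t)}{\Phi_N(t)}\,\Pi_l\quad\text{on }T_{N-1}(c).$$
Choose a small open rectangle of pairs $(c,t)$ that avoids the exceptional values of $c$ and of $c+t$, and on which some $\alpha_l(c+t)$ does not vanish. By the induction hypothesis the coefficients in the last display are unique, so they do not depend on $t$. Therefore
$$(\alpha_l'/\alpha_l)(c+t)=-\{\log(\Phi_l/\Phi_N)\}'(t).$$
The right side is free of $c$, so both sides are constant. Hence $\Phi_l(s)/\Phi_N(s)=C\sigma^s$ on the whole strip, for some $C,\sigma>0$. Letting $s\downarrow0$ gives $C=1$. By uniqueness of Mellin transforms, $f_l$ is a rescaling of $f_N$, a contradiction. □

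The next lemma is where the number $p-2$ arises.

**Lemma 3.** *Let $N\le p-2$, let $g_l\in L^2(f_l)$ be real and odd, and put*
$$\gamma_j(a)=\sum_l\mathbb E_l[g_l(\varepsilon_j)\operatorname{sgn}(a^\top\varepsilon)].$$
*If $\gamma_j(a)/a_j$ does not depend on $j$ for almost every $a\in(0,\infty)^p$, then each $g_l$ is a multiple of $\ell_l$. Moreover, $q_1,\dots,q_N$ are linearly independent on $(0,\infty)^p$.*

*Proof.* The $\gamma_j$ are bounded and continuous, so there is a function $\lambda$ with $\gamma_j(a)=a_j\lambda(a)$ on all of $(0,\infty)^p$. On $T_p(1)$ we have $\lambda=\sum_j\gamma_j$, which is bounded and symmetric. Hence
$$\Lambda(s)=\frac\pi2\int_{T_p(1)}\lambda(a)\prod_{j=1}^pa_j^{s_j-1}\,da_1\cdots da_{p-1}$$
is holomorphic and symmetric on $\Omega=\{s\in\mathbb C^p:\operatorname{Re}s_j>0,\ \sum_js_j=1\}$.

Let $v_l=g_lf_l$. The Cauchy-Schwarz inequality and the moment condition give $|\tilde v_l(t)|\le C\min(1,t^\eta)$ for some $\eta\in(0,1)$. Thus
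$$K_l(s)=\int_0^\infty\tilde v_l(t)\,t^{s-2}dt$$
converges absolutely for $1-\eta<\operatorname{Re}s<1$. Insert (6) with $j=1$ into $\Lambda$, and change variables from $(t,a)$ to $ta\in(0,\infty)^p$. The Jacobian is $t^{p-1}$ and $\sum_js_j=1$, so
$$\Lambda(s)=\sum_lK_l(s_1)\,\Pi_l(s_2,\dots,s_p)\tag{9}$$
for $s\in\Omega$ with $\operatorname{Re}s_1>1-\eta$.

Substitute $(s_2,\dots,s_p)=(1-s_1)\tau^i$, with the points $\tau^i$ of Lemma 2 for $r=p-1$. Cramer's rule then continues each $K_l$ meromorphically to $0<\operatorname{Re}s_1<1$. By the identity theorem, (9) holds throughout $\Omega$ away from the poles. The symmetry of $\Lambda$ now gives
$$\sum_l\big\{K_l(s_1)\Phi_l(s_2)-K_l(s_2)\Phi_l(s_1)\big\}\,\Pi_l(s_3,\dots,s_p)=0.$$
Since $p-2\ge N$, Lemma 2 shows that every expression in braces vanishes on an open set of real pairs $(s_1,s_2)$. So $K_l=c_l\Phi_l$ for a constant $c_l$. Uniqueness of Mellin transforms gives $\tilde v_l(t)=c_lt\hat f_l(t)$, that is, $g_lf_l=-c_lf_l'$.

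Finally, the same change of variables shows that the transform $\Lambda$ of $\lambda=q_l$ is $\Pi_l(s_1,\dots,s_p)$. These transforms are independent, by Lemma 2 with $s_1$ fixed. □

**Proof of Theorem 1.** We identify the elements $g=(g_l)\in\mathcal H$ that satisfy $\langle g,\psi\rangle\ge0$ for all $\psi\in\mathcal C$. For such a $g$, put
$$\Gamma_j(x,a)=\sum_l\mathbb E_l[g_l(x,\varepsilon_j)\operatorname{sgn}(a^\top\varepsilon)].$$
By Assumption 2, this is locally Lebesgue integrable in $x$. Lemma 1 gives
$$\mathbb E\Big[\mathbf 1_{\mathcal B}(X)\,z^\top\sum_j\Gamma_j(x_j,X^{-\top}z)\Big]\ge0.$$
The factor multiplying $\mathbf 1_{\mathcal B}$ is invariant under row permutations, so we may take $\mathcal B$ to be the set where it is negative. Fubini's theorem and the substitution $z=X^\top a$ yield
$$\Big(\sum_ja_jx_j\Big)^{\!\top}\sum_j\Gamma_j(x_j,a)\ge0\quad\text{for almost every }(X,a).\tag{10}$$
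Call $a$ *good* if its entries are nonzero and (10) holds for almost every $X$, both at $a$ and at all its sign changes. Almost every $a$ is good.

Fix a good $a$ and put $F_j(u)=\Gamma_j(u/a_j,a)$. For almost every $z$,
$$z^\top\Big\{\sum_{j<p}F_j(u_j)+F_p\Big(z-\sum_{j<p}u_j\Big)\Big\}\ge0\quad\text{for almost every }(u_1,\dots,u_{p-1}).$$
As an element of $L^1_{\rm loc}$, the expression in braces is continuous in $z$. The inequality therefore holds for every $z$. Taking $z=\pm tv$ with $v$ arbitrary and $t\downarrow0$ shows that the expression vanishes at $z=0$.

Since $p\ge3$, we may differentiate this identity once in $u_1$ and once in $u_2$, in the sense of distributions. This shows that $F_p$ is affine. It follows that $F_j(u)=Mu+c_j$ almost everywhere, with a common matrix $M=M(a)$ and $\sum_jc_j=0$.

Changing the sign of $a_j$ changes the sign of $\Gamma_j$ and leaves the other $\Gamma_i$ unchanged. The constants still sum to zero, so $c_j=0$. Now (10) gives $z^\top M(a)z\ge0$ for all $z$. In summary,
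$$\Gamma_j(x,a)=a_jM(a)x\ \text{ for almost every }x,\qquad\operatorname{tr}M(a)\ge0.\tag{11}$$

By (11) and Fubini's theorem, Lemma 3 applies to each coordinate of $(g_l(x,\cdot))_l$ for almost every $x$. Thus $g_l(x,e)=k_l(x)\ell_l(e)$ for some vector functions $k_l$. By (7) and (11),
$$\sum_lq_l(a)k_l(x)=M(a)x.$$
The $q_l$ are continuous and linearly independent, so $(q_l(a^i))_{i,l}$ is invertible for some good $a^1,\dots,a^N$. Hence $k_l(x)=M_lx$ for constant matrices $M_l$, and $\sum_lq_l(a)\operatorname{tr}M_l\ge0$ for almost every $a$.

Integrate this inequality over a fixed small ball about $(1,1,0,\dots,0)^\top$ on which all $q_l$ are positive. We obtain constants $\bar q_l>0$, not depending on $g$, such that
$$g_l(x,e)=M_lx\,\ell_l(e),\qquad\sum_l\bar q_l\operatorname{tr}M_l\ge0.\tag{12}$$

Let $\psi^*=(\bar q_l\phi_l)_l$. Admissibility and (12) give $\langle g,\psi^*\rangle=\sum_l\bar q_l\operatorname{tr}M_l\ge0$. No hyperplane separates $\psi^*$ from the closed convex cone $\mathcal C$, so $\psi^*\in\mathcal C$.

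Choose bounded scale functions with $\psi^W\to\psi^*$. Then $D_l\to\bar q_lI_p$ by (3), and hence $\xi_l\to\phi_l$ in $L^2$. For the last assertion, discard densities that are rescalings of earlier ones, take $\phi_l=\phi_l^*$, and use (4). □

**Proof of Theorem 2.** Let $P$ delete the first coordinate. Apply the preceding argument to those $g$ whose first coordinates vanish. Then (10) to (12) hold with $w$ in place of $x$. So the closure of $P\mathcal C$ contains every square integrable $(\chi_l)_l$ that is odd in $e$ and satisfies $\mathbb E_l[\chi_l\ell_lw_1^\top]=\bar q_lI_{p-1}$.

In particular, it contains the elements
$$\chi_l^y=\bar q_lP\phi_l+y_l\phi_{l,1},\qquad y=(y_l)_l\in\mathbb R^{N(p-1)},$$
where $\phi_{l,1}$ is the first coordinate of $\phi_l$. They satisfy $\mathbb E_l[\chi_l^y\ell_l]=y_l$.

Let $y$ range over the vertices of a small simplex with zero in its interior, and approximate each $\chi^y$ by some $P\psi^W$. If the approximations are close enough, a convex combination $\psi\in\mathcal C$ of these $\psi^W$ has $\mathbb E_l[P\psi_l\,\ell_l]=0$ for all $l$.

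The matrices $D_l$ of $\psi$ are symmetric and positive definite by Proposition 1, and they are now block diagonal. Therefore $PD_l^{-1}\psi_l$ is arbitrarily close to $P\phi_l$ when the simplex and the approximation errors are small. It remains to approximate $\psi$ by a single $\psi^W$. □

For the lower bound, put $\sigma=3/2$, $Tu(e)=\sigma u(\sigma e)$ and $\theta_l=(l-1)/(p-1)$ for $l=1,\dots,p$.

**Lemma 4.** *There is a positive $f\in\mathcal F$ such that, with $d=Tf-f$ and $f_l=f+\theta_ld$,*

*(i) $\hat d\ge0$;*

*(ii) $R_l=\int d'^2/f_l<\infty$ for $l=1,\dots,p$;*

*(iii) $\rho_l=\int f_l'd'/f_l$ satisfies $(-1)^{p-l}\rho_l<0$ for $l=1,\dots,p$.*

*Proof.* We first design bumps that produce the signs in (iii). We then add a background that secures (i) without disturbing those signs. Normalizing $f$ affects none of the three properties, so we ignore it. We use $\mathcal I(u)=\int u'^2/u$ also for unnormalized $u\ge0$; this functional is subadditive.

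*Step 1: the signs.* Fix a smooth, compactly supported $\chi$ with $\int\chi^2=1$. A *profile* is $\chi^2$ times a smooth positive function. For a pair of profiles $m=(m_0,m_1)$, put $m_\theta=(1-\theta)m_0+\theta m_1$ and
$$j_\theta(m)=\sigma^2\mathcal I(m_0)\mathbf 1[\theta>0]+\int\frac{m_\theta'(m_1-m_0)'}{m_\theta}-\sigma^{-2}\mathcal I(m_1)\mathbf 1[\theta<1].\tag{13}$$
The finite sums of the vectors $(j_{\theta_l}(m))_{l\le p}$ form a convex cone. We claim that it is all of $\mathbb R^p$. If not, some $\mu\ne0$ satisfies $\sum_l\mu_lj_{\theta_l}(m)\ge0$ for all $m$.

Take $m_i(y)=\chi^2(y)(u_i+v_ik^{-1/2}\sin ky)$ with $u_i>0$ and $v_i\in\mathbb R$. Divide by $k/2$ and let $k\to\infty$. With $u_\theta$ and $v_\theta$ defined by linear interpolation, we get
$$\frac{\sigma^2v_0^2}{u_0}\sum_{l>1}\mu_l+(v_1-v_0)\sum_l\mu_l\frac{v_{\theta_l}}{u_{\theta_l}}-\frac{v_1^2}{\sigma^2u_1}\sum_{l<p}\mu_l\ge0.\tag{14}$$
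Multiplying by $u_1$ and letting $u_1\downarrow0$ gives
$$\mu_pv_1(v_1-v_0)\ge\sigma^{-2}v_1^2\sum_{l<p}\mu_l.$$
Since $v_0$ is arbitrary, $\mu_p=0$ and $\sum_l\mu_l\le0$. The same argument with $u_0$ gives $\mu_1=0$ and $\sum_l\mu_l\ge0$. So only the middle term of (14) remains.

Take $v_0=1$ and let $v_1\to1$ from both sides. This gives $\sum_l\mu_l/u_{\theta_l}=0$ for all $u_0,u_1>0$. As functions of $u_1$, the remaining terms have distinct poles. Hence $\mu=0$, which proves the claim.

We can therefore fix pairs $m^1,\dots,m^r$ with
$$(-1)^{p-l}\sum_ij_{\theta_l}(m^i)<0,\qquad l=1,\dots,p.\tag{15}$$

*Step 2: the density.* Fix distinct $\zeta_1,\dots,\zeta_r\in(1,\sigma)$. For $L=\sigma^k$ with $k$ large, put
$$A(e)=\sum_i\big\{m_0^i(|e|-\zeta_iL)+\sigma^{-1}m_1^i(|e|/\sigma-\zeta_iL)\big\}.$$
The function $d_A=TA-A$ is even, has integral zero, and is supported in $L/2\le|e|\le3L$. The $L^1$ norms of $d_A$ and $d_A''$ are bounded in $L$. Hence, for a constant $K>0$ free of $L$,
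$$|\hat d_A(t)|\le K\min(L^2t^2,1,t^{-2}).$$

Let $\nu_s(e)=(2s)^{-1}\exp(-|e|/s)$, so that $T\nu_s=\nu_{s/\sigma}$ and $\hat\nu_s(t)=(1+s^2t^2)^{-1}$. With $H=L^{1/2}$, define
$$B=8K\sum_{i=1}^k\nu_{\sigma^i}+H^{3/2}\nu_H,\qquad f=A+B.$$
The sum telescopes under $T$, and
$$d_B=TB-B=8K(\nu_1-\nu_L)+H^{3/2}(\nu_{H/\sigma}-\nu_H).$$
The last term has a nonnegative transform. For $L^2\ge2$,
$$\hat\nu_1(t)-\hat\nu_L(t)=\frac{(L^2-1)t^2}{(1+t^2)(1+L^2t^2)}\ge\frac18\min(L^2t^2,1,t^{-2}).$$
Thus $\hat d_B\ge|\hat d_A|$, which proves (i).

*Step 3: the effect of the background.* Put $A_l=A+\theta_ld_A$ and $B_l=B+\theta_ld_B$. Since $B$ decreases in $|e|$, we have $TB\le\sigma B$. Therefore
$$B_l\ge TB/\sigma\ge\sigma^{-1}\max\big(8K\nu_{L/\sigma},\,H^{3/2}\nu_{H/\sigma}\big).$$
Direct integration gives
$$\int\frac{\nu_s'^2}{\nu_t}=\frac{t^2}{s^3(2t-s)}\le\frac{2t}{s^3}\qquad\text{for }s\le\sigma t.$$
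Use the first lower bound on $B_l$ for the term $\nu_L$ of $d_B$, and the second for the other three terms. The result is
$$\int d_B'^2/B_l=O(H^{-1/2}).\tag{16}$$
Since $d_A$ is smooth with compact support, (ii) follows. Subadditivity and $\mathcal I(\nu_s)=s^{-2}$ show that $\mathcal I(f_l)$ is bounded in $L$. By (16) and the Cauchy-Schwarz inequality, $\int f_l'd_B'/f_l\to0$ as $L\to\infty$.

On $L/2\le|e|\le3L$, the function $B_l$ lies between two positive multiples of $L^{-1}$, and $B_l'=O(L^{-2})$. So $B_l$, $B_l'$ and $B_l'/B_l$ tend to zero uniformly there.

For large $L$, the function $d_A$ consists of separated bumps of fixed shapes near the points $\pm\zeta_iL/\sigma$, $\pm\zeta_iL$ and $\pm\sigma\zeta_iL$. Translate each bump to the origin. Then $f_l'/f_l\to A_l'/A_l$ pointwise, with $0/0=0$. Moreover $|f_l'/f_l|\le|A_l'|/A_l+1$, and the product of this bound with $|d_A'|$ is integrable.

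By dominated convergence, the three kinds of bump contribute the three terms of (13), in that order. Hence
$$\rho_l\to2\sum_ij_{\theta_l}(m^i),$$
and (15) gives (iii) for large $L$. □

**Proof of Theorem 3.** Take $f_1,\dots,f_p$ from Lemma 4, and write $\mathcal I_l=\mathcal I(f_l)$. A linear change of the covariates maps scale functions to scale functions and preserves (5). We may thus assume $Q=I_p$.

By (3), $\psi_{f+\theta d}$ is a polynomial in $\theta$ of degree at most $p-1$, and the coefficient of $\theta^{p-1}$ is $\psi_d$. Lagrange interpolation gives
$$\psi_d=\sum_{l=1}^p\omega_l\psi_l,\qquad\omega_l=\prod_{k\ne l}(\theta_l-\theta_k)^{-1}.$$
The sign of $\omega_l$ is $(-1)^{p-l}$, so $\omega_l\rho_l<0$ by (iii).

By (i) and (7), $q_d\ge0$. Hence $\operatorname{tr}D_d\ge0$ by (8). Substitute $\psi_l=D_l\phi_l^*+D_l(\xi_l-\phi_l^*)$ in the definition of $D_d$ to obtain
$$0\le\operatorname{tr}D_d=\sum_l\omega_l\Big\{\frac{\rho_l}{\mathcal I_l}\operatorname{tr}D_l+\operatorname{tr}(D_lZ_l)\Big\},\tag{17}$$
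where
$$Z_l=-\mathbb E_l\big[(\xi_l-\phi_l^*)\,x_1^\top(d'/f_l)(\varepsilon_1)\big].$$
By (4) and the Cauchy-Schwarz inequality, the operator norm of $Z_l$ satisfies
$$\|Z_l\|^2\le\big\{\operatorname{eff}(\Sigma,f_l)^{-1}-1\big\}R_l/\mathcal I_l.$$
Also $|\operatorname{tr}(D_lZ_l)|\le\|Z_l\|\operatorname{tr}D_l$. If $\|Z_l\|<|\rho_l|/\mathcal I_l$ for every $l$, then every term of (17) is negative, which is impossible. Therefore
$$\min_{l\le p}\operatorname{eff}(\Sigma,f_l)\le\max_{l\le p}\Big(1+\frac{\rho_l^2}{\mathcal I_lR_l}\Big)^{-1}<1.$$
The bound depends on neither $G$ nor $\Sigma$. Finally, $f_p=Tf_1$ is a rescaling of $f_1$, so it can be omitted from the minimum. □

**Proof of Proposition 2.** Assume $Q=I_p$. Add $\theta_p=1$; the corresponding density $f_p$ is a rescaling of $f_0$. Suppose that all $p+1$ efficiencies tend to one along a sequence of scale functions. Normalize these so that $\sum_l\operatorname{tr}D_l=1$, and pass to a subsequence along which $\operatorname{tr}D_l\to t_l$.

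The function $\psi$ is a polynomial of degree at most $p-1$ in $\theta$. So $\sum_{l=0}^p\omega_l\psi_l=0$ with fixed nonzero coefficients $\omega_l$. Multiply on the left by $x^\top$, integrate with respect to $G$, and use (4). In the limit,
$$\sum_l\omega_lt_l\,\ell_l/\mathcal I(f_l)=0.$$
With $r=f_p/f_0$,
$$\frac{\ell_l(e)}e=\tau^{-2}+\frac{(1-\tau^{-2})(1-\theta_l)}{1-\theta_l+\theta_lr(e)}.$$
As functions of $r$, these have distinct poles for $0<l<p$ and are constant for $l=0$ and $l=p$. Hence $t_l=0$ for $0<l<p$.

On the other hand, $q_1\ge(1-\theta_1)^pq_0+\theta_1^pq_p$, because the density of $a^\top\varepsilon$ under $f_1$ is a mixture. By (8), $t_1\ge(1-\theta_1)^pt_0+\theta_1^pt_p$. So all the $t_l$ vanish, contradicting $\sum_lt_l=1$. □
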